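# Learning Independent Cascades without Complete Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In network inference, a learner watches cascades spread over an unknown network and must build a model that predicts new ones. Efficient algorithms for the independent cascade (IC) model are known when every activation is recorded. When each activation is recorded only with probability $r$, existing methods either have no guarantee or can take exponential time. We give a polynomial-time proper learner for every fixed $r>0$. It uses the times of the recorded activations and works for every directed network and seed distribution, without knowing the graph or a lower bound on the edge probabilities.

We also determine the degree of the polynomial up to a constant factor. If edge probabilities are at most $1-\lambda$ and seeds can be missed like other nodes, the optimal sample and time complexities on $n$ nodes at error $\varepsilon$ are both $(n/\varepsilon)^{\Theta(\kappa)}$, where
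$$\kappa=\min\Big\{\frac1r,\ \sqrt{\frac1r\ln\frac{3}{r\lambda}}\Big\}.$$
Without activation times, we give polynomial-time learners for acyclic networks with a known order and, when single-seed cascades occur, for unknown acyclic and undirected networks.

## 1 Introduction

The IC model (Kempe et al., 2003) is a standard description of how information or disease moves through a network. A seed set starts active, and each newly active node gets one random chance to activate each neighbor. The activation probabilities must usually be learned from past cascades. With complete records this is a convex problem, and polynomial-time PAC learners are known (Netrapalli and Sanghavi, 2012; Narasimhan et al., 2015).

Real records are incomplete. A sampled feed contains only some posts, and a health authority hears of only some infections. He et al. (2016) model this by retaining each non-seed activation independently with probability $r$. They prove that polynomially many cascades suffice, and point out that their result does not give an efficient algorithm. An unreported node may be inactive or merely missed, so the likelihood sums over exponentially many completions. To our knowledge, polynomial-time learning under arbitrary seed distributions was open for every constant $r<1$, even when the reports carry activation times.

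We settle the version with activation times. For every fixed $r$, every IC network can be learned in polynomial time, and the optimal degree of the polynomial is $\Theta(\kappa)$. If edges may be deterministic, then $\kappa=1/r$, the order of the exponent in lossy population recovery. Under the usual assumption that edge probabilities are bounded away from one, $\kappa$ falls to $\Theta(\sqrt{r^{-1}\log(1/r)})$ as $r\to0$. This improvement comes from reweighting the gradient of a convex loss. The weights make the gradient much cheaper to estimate, and the reweighted step still points towards the true network.

The contributions are:

(a) a lower bound of $(r/16\varepsilon)^{\Omega(\kappa)}$ cascades, which holds for improper learners on a known star (Theorem 1);

(b) a proper learner with sample and time complexity $(n/(r\varepsilon))^{O(\kappa)}$ on all directed networks (Theorem 5);

(c) the same guarantee without activation times on acyclic networks, which gives an efficient algorithm in the model of He et al. for this class (Theorem 6);

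(d) a learner for undirected networks that uses single-seed cascades without times, tolerates dependent losses, and is polynomial in $1/r$ (Theorem 8).

We do not settle the problem without times on general directed networks.

## 2 Related Works

### 2.1 Learning from Cascades

Netrapalli and Sanghavi (2012) and Abrahao et al. (2013) recover graphs from complete timed cascades. Narasimhan et al. (2015) introduce PAC learning of influence functions. They give sample bounds without times and efficient algorithms with times. Amin et al. (2014) and Hoffmann and Caramanis (2019) recover trees and bounded-degree graphs when times are absent or noisy. All of these works observe every active node.

The closest work is He et al. (2016). For a known graph with $m$ edges and probabilities in $[\lambda,1-\lambda]$, they obtain sample complexity $\tilde O(n^3m/(\varepsilon^2r^4))$ from seed sets and incomplete final sets. They also give an improper method based on Du et al. (2014), whose number of features depends on a quantity that can be exponential in $n$. Wu et al. (2013), Lokhov (2016) and Wilinski and Lokhov (2021) handle missing data by expectation maximization or message passing, without PAC guarantees.

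### 2.2 Population Recovery and Missing Covariates

Lossy population recovery (Dvir et al., 2012) asks for the probability of a binary string from samples whose bits are erased at random. Moitra and Saks (2013) solve it in polynomial time for every fixed retention rate. Polyanskiy et al. (2017) and De et al. (2020) show that the exponent is $\Theta(1/r)$. We use the Poisson-smoothed estimator from this literature (Orlitsky et al., 2016; Polyanskiy et al., 2017), and its method of proving lower bounds with bounded analytic functions. Our lower bound has to control such a function near two points, which produces the square root in $\kappa$.

Our convex loss is the matching loss of a generalized linear model (Auer et al., 1995; Kakade et al., 2011). Goel et al. (2019) use unbiased product estimators inside stochastic gradient descent to learn Ising models from incomplete samples, assuming a bound on the total weight at each node. We make no such assumption.

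## 3 Model

**IC networks.** A network on a node set $V$, with $|V|=n\ge2$, assigns a probability $p_{uv}$ to each ordered pair $u\ne v$. Absent arcs have probability zero. Each arc is live independently with its probability. Given a seed set $S$, the activation time $t_v$ is the distance from $S$ to $v$ along live arcs, possibly $\infty$. The final set is $A=\{v:t_v<\infty\}$, and we write $P_p(\cdot\mid S)$ for its law.

**Assumption 1.** We have $p_{uv}\le1-\lambda$ for a known $\lambda\in[0,1/2]$.

The choice $\lambda=0$ covers every network.

**Incomplete observations.** Cascades are independent, and their seed sets come from an arbitrary unknown distribution $\mu$. The retention rate $r\in(0,1]$ is known.

- In the *timed model*, each active node, including each seed, is reported with its time independently with probability $r$. We put $\tilde t_v=t_v$ if $v$ is reported and $\tilde t_v=\infty$ otherwise.
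- In the *untimed model* of He et al. (2016), the learner sees $S$. Each other active node is reported independently with probability $r$, without its time.

Upper bounds for the timed model also hold when seeds are always visible, since the learner can discard seeds at random.

**Learning goal.** A proper learner outputs a network $\hat p$. Its error is
$$\operatorname{err}(\hat p)=\mathbb E_{S\sim\mu}\,\mathrm{TV}\big(P_{\hat p}(\cdot\mid S),P_p(\cdot\mid S)\big).$$
Let $f_v(S)=P_p(v\in A\mid S)$ be the influence function, and let $\hat f_v$ be that of $\hat p$. Then $\operatorname{err}(\hat p)\ge\mathbb E_S\max_v|\hat f_v(S)-f_v(S)|$, so our error also bounds the excess squared loss used in earlier work. We take $\varepsilon,\delta\in(0,1)$ and count time in real arithmetic operations.

Throughout the paper,
$$\Lambda=\ln\frac3{r\lambda},\qquad \kappa=\min\{1/r,\sqrt{\Lambda/r}\},\qquad \alpha=r\kappa,$$
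with $\Lambda=\infty$ if $\lambda=0$. These definitions give
$$\kappa\ge1,\qquad r\le\alpha\le1,\qquad r\kappa^2\le\Lambda,\qquad\text{and}\quad \Lambda/\alpha=\kappa\ \text{ if }\alpha<1. \tag{1}$$

## 4 Lower Bound on General IC Networks

We first show that the degree of any polynomial bound must grow like $\kappa$, whatever the learner's running time.

**Theorem 1 (Lower Bound).** Let $r\le10^{-3}$, $\varepsilon<r/16$ and $n\ge2+r^{-2}\ln(1/\varepsilon)$. Fix a node $v$. Suppose that, in the timed model, for every $\mu$ and every network satisfying Assumption 1, a learner uses $N$ cascades and with probability at least $2/3$ outputs a function $\hat f$ with $\mathbb E_S|\hat f(S)-f_v(S)|\le\varepsilon$. Then
$$N\ge\frac1{41}\Big(\frac r{16\varepsilon}\Big)^{\kappa/500}.$$
This holds even if all arcs are known to point to $v$.

The hard instances are stars. One leaf is always a seed, and the learner must decide whether its arc to $v$ is weak or absent. A random number $J$ of other leaves are seeded, each with an arc of probability $1-\lambda$. We hide the weak arc by changing the law of $J$.

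The reported seeds reveal the generating function of $J$ accurately only near $1$. The cascades in which $v$ escapes reveal it only near $\lambda$. We therefore need a perturbation that is invisible near $1$ and acts as a constant factor near $\lambda$.

**Lemma 2.** Let $r\le10^{-3}$, let $k\ge1$ be an integer, and put $\Gamma=e^{500k/\kappa}$. There is a function $F$ with real Taylor coefficients, analytic on a neighborhood of $\{|z|\le1+3r\}$, such that $F(1)=0$, $|F|\le\Gamma$ on that disk, and
$$|F(z)|\le\Gamma e^{-k},\qquad |F(\lambda z)-1|\le\Gamma e^{-k}\qquad\text{whenever }|z-1|\le3r .$$

Both statements are proved in Appendix A. The theorem relies on seeds being missed. It shows that visible seeds are essential to the polynomial dependence on $1/r$ in He et al. (2016).

## 5 Learning without Complete Observations but with Activation Times

We split a cascade into *exposures*. For each $t\in\{0,\dots,n-1\}$ and each target $v$, listed by increasing $t$, put
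$$X=\{u\ne v:t_u=t\},\qquad R=\mathbb 1\{t_v>t\},\qquad Y=\mathbb 1\{t_v>t+1\}.$$
Thus $X$ is the set of attackers, $R$ says that $v$ is at risk, and $Y$ says that it escapes. The learner can compute
$$\tilde X=\{u\ne v:\tilde t_u=t\},\qquad \hat R=1-\frac{\mathbb 1\{\tilde t_v\le t\}}r,\qquad \hat Y=1-\frac{\mathbb 1\{\tilde t_v\le t+1\}}r .$$
The analysis uses only the following three properties.

- **(E1)** There are at most $n^2$ exposures. For each pair $(u,v)$, at most one exposure with target $v$ has $u\in X$.
- **(E2)** In each exposure, $X$ and $R$ are fixed functions of $S$ and the earlier outcomes $Y$. Given this history, $Y$ is Bernoulli with mean $Ra$, where $a=\prod_{u\in X}(1-p_{uv})$. The seed set and all the outcomes determine $A$.
- **(E3)** Given the cascade, $\tilde X$ keeps each element of $X$ independently with probability $r$. The pair $(\hat R,\hat Y)$ is conditionally independent of $\tilde X$, has mean $(R,Y)$, and has entries of absolute value at most $1/r$.

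The algorithm uses the parameters
$$\eta=r^2\Big(\frac{\varepsilon}{4n^2}\Big)^4,\qquad B=\min\Big\{\ln\frac1\lambda,\ \frac1r\ln\frac1\eta\Big\},\qquad M=\eta^{-5\kappa},\qquad H=\frac{2M}{r^2}.$$
A hypothesis is a vector $\theta$ with entries in $[0,B]$ and edge probabilities $q_{uv}=1-e^{-\theta_{uv}}$. It predicts the escape probability $b=\prod_{u\in X}(1-q_{uv})$.

With complete data, one would move $\theta_{uv}$ against the residual $Y-Rb$ for each $u\in X$. Estimating $b$ from $\tilde X$ by population recovery costs an exponent of order $1/r$. We instead multiply the residual by $\phi/b$, where $\phi=\prod_{u\in X}(1-\alpha q_{uv})$, and obtain
$$Y\,\phi/b-R\,\phi .$$
The function $\phi$ varies slowly, so estimating it costs an exponent of order $\alpha/r$. The ratio $\phi/b$ has a positive unbiased estimator, which can be truncated at a cost of order $\Lambda/\alpha$ in the exponent. Our choice of $\alpha$ balances the two costs.

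To define the estimators, let $L$ be Poisson with mean $2\ln(1/\eta)$ and set
$$g(i)=(1-\kappa)^i\Pr(L\ge i),$$
with $0^0=1$. For each target $v$, draw an auxiliary set $T_v$ containing each $u\neq v$ independently with probability $q_{uv}$. For $W\subseteq V\setminus\{v\}$, let
$$\Psi_0(W)=g(|W\cap T_v|),\qquad \Psi_1(W)=\min\Big\{M,\ \prod_{u\in W\cap T_v}\Big(1+\frac{1-\alpha}{r(1-q_{uv})}\Big)\Big\}.$$

> **Algorithm 1: IC-Missing**
>
> 1. Set $N=\lceil (H/\eta)^2(1+\sqrt{2\ln(1/\delta)})^2\rceil$ and $\theta^1=0$.
> 2. For $i=1,\dots,N$:
>    - Observe a new cascade and compute $G^i$ by Algorithm 2 at $\theta^i$.
>    - Let $\theta^{i+1}$ be $\theta^i-\frac{B}{H\sqrt N}G^i$, with each entry clipped to $[0,B]$.
> 3. Put $\bar\theta=\frac1N\sum_{i=1}^N\theta^i$ and return $\hat p_{uv}=1-e^{-\bar\theta_{uv}}$.

> **Algorithm 2: Reweighted-Direction**
>
> 1. Set $G=0$ and draw the sets $T_v$.
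> 2. For each exposure, with target $v$:
>    - Define $\Phi(W)=\hat Y\Psi_1(W)-\hat R\Psi_0(W)$.
>    - For each $u\in\tilde X$, set $G_{uv}=\Phi(\tilde X)+\frac{1-r}{r}\Phi(\tilde X\setminus\{u\})$.
> 3. Return $G$.

The second term of $G_{uv}$ corrects for the fact that $u$ was reported. It ensures that all attackers in an exposure receive the same expected update, even after truncation.

For fixed $v$ and $X$, let $\psi_j=\mathbb E\,\Psi_j(\tilde X)$, where the expectation is over the reports and $T_v$. The next lemma shows that the expected residual $a\psi_1-\psi_0$ is, up to a small error, $a-b$ times a weight of at least one.

**Lemma 3.** We have $|\Psi_0|,|\Psi_1|\le M$. For every $v$ and $X$,
$$\psi_1\ge1\qquad\text{and}\qquad|b\psi_1-\psi_0|\le2\eta .$$

To measure progress, let $w_{uv}=\min\{B,-\ln(1-p_{uv})\}$ and $\bar a=\exp(-\sum_{u\in X}w_{uv})$. With $d(x,y)=x\ln(x/y)-x+y$, define
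$$\mathcal D(\theta)=\mathbb E\sum_{\text{exposures}}R\,d(\bar a,b),$$
where the expectation is over a true cascade. This function is convex, because $z\mapsto d(\bar a,e^{-z})$ is convex.

**Lemma 4.** The output of Algorithm 2 at $\theta$ satisfies $\|G\|_\infty\le H$ and
$$\langle\mathbb EG,\theta-w\rangle\ge\mathcal D(\theta)-3n^2B\eta .$$

**Theorem 5 (Guarantee of IC-Missing).** In the timed model, for every $\mu$ and every directed network satisfying Assumption 1, Algorithm 1 returns $\hat p$ with $\operatorname{err}(\hat p)\le\varepsilon$ with probability at least $1-\delta$. Its sample size and running time are
$$\Big(\frac n{r\varepsilon}\Big)^{O(\kappa)}\ln\frac2\delta ,$$
where the constant in the exponent is absolute.

The proofs are in Appendix B.

**Remark.** Fix $r$ and $\lambda$, and consider the infimum of the exponents $s$ for which $O((n/\varepsilon)^s)$ cascades suffice at constant confidence. By Theorems 1 and 5 it is $\Theta(\kappa)$, with absolute constants, and the same holds for time. For $r>10^{-3}$ we have $\kappa\le1000$, and the lower bound follows from estimating a single coin. We have not optimized the constants.

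## 6 Learning without Complete Observations and Activation Times

We now turn to the untimed model. In an acyclic network, a topological order can replace the times. When no order is given, we use the following assumption. It holds with $\gamma=1/n$ when each cascade has one uniformly random source.

**Assumption 2.** We have $\mu(\{u\})\ge\gamma$ for every $u\in V$ and a known $\gamma>0$.

**Theorem 6 (Acyclic Networks).** Consider the untimed model and an acyclic network satisfying Assumption 1.

1. If a topological order is known, the guarantee of Theorem 5 holds for every $\mu$.
2. If no order is known and Assumption 2 holds, error $\varepsilon$ is achieved with probability $1-\delta$ using $(n/(r\varepsilon))^{O(\kappa)}\operatorname{poly}(1/\gamma,1/\delta)$ cascades and time.

Part 1 applies in particular when the acyclic graph is known, as He et al. (2016) assume of their graph. Part 2 uses a technique of Feng et al. (2023) from causal bandits: find ancestors by single-node interventions, and discard arcs too weak to be detected.

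Next suppose that the network is undirected, meaning $p_{uv}=p_{vu}$. A cascade tries at most one of two opposite arcs. We may therefore open each undirected edge $e$ independently with probability $p_e$, and take $A$ to be the union of the components that meet $S$.

Let $\Pi_\theta$ be the law of the partition into components when edge $e$ is open with probability $1-e^{-\theta_e}$. Let $K(\theta)$ be the expected number of components, and let $\tau_e(\theta)$ be the probability that the endpoints of $e$ are connected. Convexity of $K$ is a case of the concavity of matroid rank under Poisson rounding (Dughmi et al., 2011). We show that its curvature controls the law of the whole partition.

**Lemma 7.** The function $K$ is convex on the nonnegative orthant, and $\partial_eK=\tau_e-1$. For $\theta,w\ge0$, put $\mathcal B(\theta)=K(\theta)-K(w)-\langle\nabla K(w),\theta-w\rangle$. Then for every $\xi\in(0,1)$,
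$$\mathrm{TV}(\Pi_\theta,\Pi_w)\le n\sqrt{\mathcal B(\theta)\ln(1/\xi)}+\xi\|\theta-w\|_1 .$$

Since $\nabla\mathcal B(\theta)=\tau(\theta)-\tau(w)$, it is enough to match pairwise connection probabilities. Each of these can be estimated by watching one node in cascades with one seed.

> **Algorithm 3: IC-Pairs**
>
> 1. Choose $\eta=\tilde\Theta(\varepsilon^2/n^4)$ with $\eta\le1/e$ and $4n^2\sqrt\eta\ln(n^2/\eta)\le\varepsilon$. Set $B=\ln(n^2/\eta)$ and $H=1$.
> 2. For each pair $e=\{u,v\}$ with $u<v$, take the fraction of cascades with $S=\{u\}$ that report $v$. Divide it by $r$ and clip it to $[0,1]$ to obtain $\hat\tau_e$.
> 3. Run Algorithm 1 on unordered pairs with these parameters. To compute $G^i$, simulate a partition from $\Pi_{\theta^i}$ and set $G^i_e=\mathbb 1\{\text{the endpoints of }e\text{ are connected}\}-\hat\tau_e$. This step uses no further data.

**Theorem 8 (Undirected Networks).** Under Assumption 2, for every undirected network, Algorithm 3 uses $\tilde O(n^8/(\gamma r\varepsilon^4))$ untimed cascades and time polynomial in that number. With probability at least $1-2\delta$,
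$$\mathrm{TV}\big(P_{\hat p}(\cdot\mid S),P_p(\cdot\mid S)\big)\le\varepsilon\qquad\text{for all }S\subseteq V .$$
Losses within a cascade may be arbitrarily dependent, provided that, given the cascade, each active non-seed node is reported with probability $r$.

For example, it suffices to inspect one uniformly random node per cascade, which is the case $r=1/n$. The proofs for this section are in Appendix C.

## 7 Future Work

Our lower bound needs missed seeds. With visible seeds and activation times, a running time polynomial in $1/r$ may be possible for all seed distributions. Without times, our results leave open general directed networks, and undirected networks under arbitrary seed distributions. The leading constant in the exponent $\Theta(\kappa)$ is also unknown.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 2

Let $\beta=1-100r$ and $\chi(\zeta)=(1-\zeta)/(1-\beta\zeta)$.

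*Bounds on $\chi$.* The pole of $\chi$ lies outside the disk $|\zeta|\le1+10r$. Since $\chi$ is a Möbius map with real coefficients, its largest modulus on this disk is attained at $\pm(1+10r)$. The moduli at these two points are at most $1/9$ and $1/\beta$. Hence
$$|\chi(\zeta)|^k\le\beta^{-k}\le e^{200rk}\le e^{200k/\kappa}\qquad\text{for }|\zeta|\le1+10r. \tag{2}$$
If $|\zeta-1|\le10r$, then $|1-\beta\zeta|=|100r+\beta(1-\zeta)|\ge90r$. So
$$|\chi(\zeta)|\le1/9\qquad\text{for }|\zeta-1|\le10r. \tag{3}$$

*A truncated inverse.* For $|\zeta|<1$, write
$$\chi(\zeta)^{-k}=\Big(1+\frac{100r\zeta}{1-\zeta}\Big)^k=\sum_{j\ge0}c_j\zeta^j .$$
All $c_j$ are nonnegative. At $x=1-\alpha/2\ge1/2$ we get
$$\sum_jc_jx^j\le e^{200rk/\alpha}=e^{200k/\kappa}. \tag{4}$$
Let $D=\lfloor2k/\Lambda\rfloor$, let $Q(\zeta)=\sum_{j\le D}c_j\zeta^j$, and put $F_0=\chi^kQ$. By (1), we have $\ln((1+10r)/x)\le11\alpha$ and $\alpha D\le2k/\kappa$. Thus, for $|\zeta|\le1+10r$,
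$$|Q(\zeta)|\le\Big(\frac{1+10r}x\Big)^De^{200k/\kappa}\le e^{222k/\kappa}.$$
With (2), this gives $|F_0|\le\Gamma$ on that disk. With (3), it gives $|F_0(\zeta)|\le\Gamma e^{-k}$ for $|\zeta-1|\le10r$. Also $F_0(1)=0$.

Now let $|\zeta|\le10r\lambda$. If $\lambda=0$, then $F_0(\zeta)=F_0(0)=1$. Otherwise
$$|\zeta|/x\le20r\lambda=60e^{-\Lambda}\le e^{-\Lambda/2},$$
because $e^\Lambda\ge6000$. Then (2) and (4) give
$$|1-F_0(\zeta)|=|\chi(\zeta)|^k\Big|\sum_{j>D}c_j\zeta^j\Big|\le e^{400k/\kappa}e^{-\Lambda(D+1)/2}\le\Gamma e^{-k}.$$

*Change of variable.* Let $\zeta(z)=(z-\lambda)/(1-\lambda z)$. This map preserves the unit disk, and $\zeta(1)=1$, $\zeta(\lambda)=0$. For $|z|\le1+3r$ we have $|1-\lambda z|\ge(1-\lambda)(1-3r)$, so
$$|\zeta'(z)|=\frac{1-\lambda^2}{|1-\lambda z|^2}\le\frac3{(1-3r)^2}\le\frac{10}3 .$$
Consequently $|z|\le1+3r$ implies $|\zeta(z)|\le1+10r$. Likewise $|z-1|\le3r$ implies both $|\zeta(z)-1|\le10r$ and $|\zeta(\lambda z)|\le10r\lambda$. The function $F(z)=F_0(\zeta(z))$ therefore has all the required properties. ∎

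### A.2 Proof of Theorem 1

Let $k=\lfloor\frac\kappa{500}\ln\frac r{16\varepsilon}\rfloor$. If $k=0$, the claimed bound is below one, and at least one cascade is clearly needed. So assume $k\ge1$. Take $F=\sum_jF_jz^j$ from Lemma 2 and put $c=r/(4\Gamma)$. Then $4\varepsilon\le c\le1/4$.

*Two laws for $J$.* Let $\bar F(z)=\sum_j|F_j|z^j$. Cauchy's estimate gives $|F_j|\le\Gamma(1+3r)^{-j}$. Hence $\bar F(1+r)\le\Gamma/r$, and $c\bar F(1+r)\le1/4$. Define
$$\pi_0(z)=\frac{1-c\bar F(1)}{1-c\bar F(z)},\qquad \pi_1(z)=\pi_0(z)\,(1+cF(z)).$$
The series $\pi_0$ has nonnegative coefficients. Both series dominate, coefficient by coefficient, the constant
$$\pi_0(z)(1-c\bar F(z))=1-c\bar F(1)\ge3/4 .$$
Both equal $1$ at $z=1$. They are therefore probability generating functions, each with mass at least $3/4$ at zero.

We have $\pi_0(1+r)\le4/3$ and $\pi_1(1+r)\le5/3$. Put $m=n-2$, so that $m\ge2k/r$. Under either law, Markov's inequality gives
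$$\Pr(J>m)\le2(1+r)^{-m}\le2e^{-k}. \tag{5}$$

*Two instances.* The nodes are $s,v,u_1,\dots,u_m$. In instance $i\in\{0,1\}$, set $p_{u_jv}=1-\lambda$ and $p_{sv}=1-(1+c)^{-i}$. There are no other arcs. To draw the seeds, sample $J$ from $\pi_i$, and take $s$ together with a uniformly random set of $\min\{J,m\}$ of the nodes $u_j$.

In both instances, $S=\{s\}$ has probability at least $3/4$. The two values of $f_v(\{s\})$ differ by $c/(1+c)$. The errors of any $\hat f$ in the two instances therefore sum to at least $\frac34\cdot\frac c{1+c}>2\varepsilon$. A successful learner thus distinguishes the instances, so the laws of its $N$ observations are at total variation distance at least $1/3$.

*Distance between observations.* Let $\tilde J$ be the number of reported nodes $u_j$, and let $Y$ indicate that $v$ stays inactive. Given $(\tilde J,Y)$, the observation has the same law in both instances. It suffices to compare the laws of this pair.

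First ignore the cap $m$. Write $z'=1-r+rz$. In instance $i$,
$$\mathbb E\,z^{\tilde J}=\pi_i(z'),\qquad \mathbb E\,[Yz^{\tilde J}]=(1+c)^{-i}\pi_i(\lambda z').$$
The differences between the two instances are
$$h_1(z)=c\,\pi_0(z')F(z'),\qquad h_2(z)=\frac c{1+c}\,\pi_0(\lambda z')\,\big(F(\lambda z')-1\big).$$
For $|z|\le2$ we have $|z'-1|\le3r$ and $|z'|\le1+r$. By Lemma 2, both functions are then bounded by $\frac43c\Gamma e^{-k}=re^{-k}/3$. By Cauchy's estimate, the $\ell_1$ norms of their coefficient sequences are at most $2re^{-k}/3$. The total variation distance is therefore
$$\tfrac12\big(\|h_2\|_1+\|h_1-h_2\|_1\big)\le e^{-k}.$$

By (5), restoring the cap raises this to at most $5e^{-k}$. Hence $5Ne^{-k}\ge1/3$, and
$$N\ge\frac{e^k}{15}\ge\frac1{15e}\Big(\frac r{16\varepsilon}\Big)^{\kappa/500}.$$
Since $15e<41$, the theorem follows. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 3

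Write $q_u=q_{uv}$ and $\ell=2\ln(1/\eta)$.

*The estimator $\Psi_0$.* This is the standard analysis of Poisson smoothing, included for completeness. Since $\kappa\ge1$,
$$|g(i)|\le\kappa^i\Pr(L\ge i)\le\mathbb E\kappa^L=e^{\ell(\kappa-1)}\le M .$$
Let $Z_j\sim\mathrm{Bin}(j,1/\kappa)$. Then $\mathbb Eg(Z_0)=1$. For $j\ge1$,
$$\begin{aligned}
\mathbb Eg(Z_j)&=(1-1/\kappa)^j\,\mathbb E\sum_{i\le L}(-1)^i\binom ji\\
&=(1-1/\kappa)^j\,\mathbb E\Big[(-1)^L\binom{j-1}L\Big]
=(1-1/\kappa)^je^{-\ell}\,\mathsf L_{j-1}(\ell),
\end{aligned}$$
where $\mathsf L_j(x)=\sum_i\binom ji(-x)^i/i!$ is the Laguerre polynomial. It satisfies $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$ (Abramowitz and Stegun, 1964, 22.14.12). Hence
$$|\mathbb Eg(Z_j)-\mathbb 1\{j=0\}|\le\eta\qquad\text{for all }j\ge0 .$$

Each $u\in X$ lies in $\tilde X\cap T_v$ independently with probability $rq_u=\alpha q_u/\kappa$. So $|\tilde X\cap T_v|$ is distributed as $Z_{J'}$, where $J'$ is a sum of independent Bernoulli variables with means $\alpha q_u$. Since $\Pr(J'=0)=\phi$, we get
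$$|\psi_0-\phi|\le\eta. \tag{6}$$

*The estimator $\Psi_1$.* By definition $1\le\Psi_1\le M$, so $\psi_1\ge1$. If $\alpha=1$, then $\psi_1=1$ and $\phi=b$, and (6) finishes the proof.

Suppose $\alpha<1$. Let $U$ be the product in $\Psi_1(\tilde X)$ before truncation, and let $\sigma=\sum_{u\in X}q_u$. Then
$$\mathbb EU=\prod_{u\in X}\Big(1+\frac{(1-\alpha)q_u}{1-q_u}\Big)=\frac\phi b .$$
It follows that
$$0\le\phi-b\psi_1\le\phi\le e^{-\alpha\sigma}. \tag{7}$$

Put $J=|X\cap T_v|$ and $D=5\ln(1/\eta)/\alpha$. Since $1-q_u\ge\lambda$, each factor of $U$ is at most $e^\Lambda$. By (1), $e^{\Lambda D}=M$. Truncation can therefore occur only when $J>D$, and
$$\phi-b\psi_1\le b\,2^{-D}\,\mathbb E[U2^J]=2^{-D}\prod_{u\in X}\big(1-q_u^2+2(1-\alpha)q_u\big)\le2^{-D}e^{2\sigma}. \tag{8}$$

If $\sigma\ge\ln(1/\eta)/\alpha$, the bound in (7) is at most $\eta$. Otherwise the bound in (8) is at most $\eta^{(5\ln2-2)/\alpha}\le\eta$. In both cases $|\phi-b\psi_1|\le\eta$. Combining this with (6) proves the lemma. ∎

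### B.2 Proof of Lemma 4

By Lemma 3 and (E3), $|\Phi|\le2M/r$. Hence $|G_{uv}|\le2M/r^2=H$.

Condition on the cascade, and fix an exposure and a node $u\in X$. Its expected contribution to $G_{uv}$ is
$$r\,\mathbb E\,\Phi(\tilde X\cup\{u\})+(1-r)\,\mathbb E\,\Phi(\tilde X\setminus\{u\})=\mathbb E\,\Phi(\tilde X)=Y\psi_1-R\psi_0,$$
by (E3). Let $y=\sum_{u\in X}(\theta_{uv}-w_{uv})=\ln(\bar a/b)$. Using (E2) to replace $Y$ by $Ra$, we obtain
$$\langle\mathbb EG,\theta-w\rangle=\mathbb E\sum_{\text{exposures}}R\,(a\psi_1-\psi_0)\,y. \tag{9}$$

We next check that
$$0\le\psi_1(\bar a-a)\le\eta. \tag{10}$$
If $B=\ln(1/\lambda)$, then $\bar a=a$ by Assumption 1. Otherwise $\Lambda>\ln(1/\lambda)>1/r$, so $\alpha=1$ and $\psi_1=1$. In that case, either no weight from $X$ to $v$ is clipped and $\bar a=a$, or else $a\le\bar a\le e^{-B}\le\eta$.

By Lemma 3 and (10), the quantity $a\psi_1-\psi_0$ differs from $\psi_1(\bar a-b)$ by at most $3\eta$. Moreover,
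$$\psi_1(\bar a-b)\,y=\psi_1\big(d(\bar a,b)+d(b,\bar a)\big)\ge d(\bar a,b),$$
because $d\ge0$ and $\psi_1\ge1$. Finally, (E1) gives $\sum_{\text{exposures}}|y|\le n^2B$. Substituting these bounds into (9) proves the lemma. ∎

### B.3 Proof of Theorem 5

We use the standard analysis of projected gradient descent (Zinkevich, 2003) in the following form.

**Lemma 9.** Run the iteration of Algorithm 1 on at most $n^2$ coordinates, with any positive $\eta,B,H$. Let $w$ be a fixed point of the box, and let $\mathcal F$ be convex. Suppose that $\|G^i\|_\infty\le H$ and
$$\langle\mathbb E[G^i\mid\text{past}],\theta^i-w\rangle\ge\mathcal F(\theta^i)-\xi$$
for all $i$. Then $\mathcal F(\bar\theta)\le\xi+n^2B\eta$ with probability at least $1-\delta$.

*Proof.* Let $\rho=B/(H\sqrt N)$ and $Z_i=\langle G^i,\theta^i-w\rangle$. Clipping does not increase the distance to $w$, so
$$2\rho Z_i\le\|\theta^i-w\|_2^2-\|\theta^{i+1}-w\|_2^2+\rho^2n^2H^2 .$$
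Summing gives $\sum_iZ_i\le n^2BH\sqrt N$. Since $|Z_i|\le n^2BH$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
$$\frac1N\sum_i\mathbb E[Z_i\mid\text{past}]\le\frac{n^2BH\,(1+\sqrt{2\ln(1/\delta)})}{\sqrt N}\le n^2B\eta .$$
The hypothesis and Jensen's inequality finish the proof. ∎

By Lemmas 4 and 9, we have $\mathcal D(\bar\theta)\le4n^2B\eta$ with probability at least $1-\delta$. Assume that this holds.

Run cascades in $p$ and $\hat p$ from the same seed set, using a common uniform random variable for each exposure. By (E2), as long as the histories agree, an exposure causes a disagreement with probability $R|a-b|$. Thus
$$\operatorname{err}(\hat p)\le\mathbb E\sum_{\text{exposures}}R\,|a-b| .$$
We have $|a-\bar a|\le\eta$ by (10). We also have $d(\bar a,b)\ge(\bar a-b)^2/2$, because $x\ln x$ is $1$-strongly convex on $(0,1]$. By (E1) and the Cauchy–Schwarz inequality,
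$$\operatorname{err}(\hat p)\le n^2\eta+n\sqrt{2\mathcal D(\bar\theta)}\le n^2\eta+n^2\sqrt{8B\eta}.$$
Since $B\eta\le\eta\ln(1/\eta)/r\le\sqrt\eta/r=(\varepsilon/4n^2)^2$, the right side is at most $\varepsilon/4+\varepsilon/\sqrt2<\varepsilon$.

The sample size is $N=O(r^{-4}\eta^{-10\kappa-2}\ln(2/\delta))$. Each iteration takes time polynomial in $n$, since only $g(0),\dots,g(n)$ are needed. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 6

*Part 1.* Let $\tilde A$ consist of the reported non-seed nodes, together with each seed kept independently with probability $r$. Use one exposure for each $v$, in topological order, with
$$X=\{u\in A:u\text{ precedes }v\},\qquad R=\mathbb 1\{v\notin S\},\qquad Y=\mathbb 1\{v\notin A\}.$$
The learner computes
$$\tilde X=\{u\in\tilde A:u\text{ precedes }v\},\qquad \hat R=R,\qquad \hat Y=1-\mathbb 1\{v\in\tilde A\}/r .$$
Properties (E1) and (E3) are immediate. Property (E2) holds because all arcs into $v$ come from earlier nodes, and the states of earlier nodes do not depend on those arcs. The proof of Theorem 5 now applies, with coordinates restricted to forward arcs.

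*Part 2.* Let $N$ be the sample size of Part 1, and put $\xi=\min\{\varepsilon,\delta/N\}/n^2$. Draw $\lceil\ln(n^2/\delta)/(\gamma r\xi)\rceil$ preliminary cascades. Write $u\prec v$ if $v\ne u$ is reported in one of them whose seed set is $\{u\}$. This can happen only when $u$ is an ancestor of $v$, so $\prec$ extends to a total order.

If $p_{uv}\ge\xi$, each cascade establishes $u\prec v$ with probability at least $\gamma r\xi$. So with probability at least $1-\delta$, all such arcs point forward in the order.

Let $p'$ be $p$ with the backward arcs deleted. From any seed set, cascades in $p$ and $p'$ can be coupled to agree with probability at least $1-n^2\xi$. Run Part 1 on $N$ fresh cascades. Their joint law is within total variation distance $\delta$ of the law under $p'$. Hence, with probability at least $1-3\delta$, the output has error at most $\varepsilon$ for $p'$ and at most $2\varepsilon$ for $p$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

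### C.2 Proof of Lemma 7

Let $\Pi$ denote the random partition, and let $\Pi\vee e$ be obtained by merging the components of the endpoints of $e$. For any function $\psi$ of the partition,
$$\partial_e\mathbb E_\theta\psi(\Pi)=e^{-\theta_e}\big(\mathbb E_\theta[\psi\mid e\text{ open}]-\mathbb E_\theta[\psi\mid e\text{ closed}]\big)=\mathbb E_\theta[\psi(\Pi\vee e)-\psi(\Pi)].$$
Taking $\psi$ to be the number of components gives $\partial_eK=\tau_e-1$.

Put $\Delta=\theta-w$, and let $\mathbb E_s$ denote expectation at $w+s\Delta$. For distinct components $C,C'$, let $\Delta(C,C')$ be the sum of $\Delta_e$ over the edges between them, and let $\Pi^{CC'}$ be the partition with the two merged. Grouping edges by the components they join gives
$$\frac d{ds}\mathbb E_s\psi(\Pi)=\mathbb E_s\sum_{\{C,C'\}}\Delta(C,C')\big(\psi(\Pi^{CC'})-\psi(\Pi)\big). \tag{11}$$

In particular, $\frac d{ds}K(w+s\Delta)$ is the expectation of $-\sum_{\{C,C'\}}\Delta(C,C')$. Merging $C$ and $C'$ increases this function of the partition by exactly $\Delta(C,C')$. A second application of (11) therefore gives
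$$h(s):=\frac{d^2}{ds^2}K(w+s\Delta)=\mathbb E_s\sum_{\{C,C'\}}\Delta(C,C')^2\ge0 .$$
So $K$ is convex, and $\mathcal B(\theta)=\int_0^1(1-s)h(s)\,ds$.

Now let $\psi$ be the indicator of an event. There are at most $n^2$ pairs of components, so by Cauchy–Schwarz the right side of (11) is at most $n\sqrt{h(s)}$ in absolute value. It is also at most $\|\Delta\|_1$. Use the first bound on $[0,1-\xi]$ and the second on $[1-\xi,1]$. The lemma follows from
$$\int_0^{1-\xi}\sqrt{h(s)}\,ds\le\Big(\int_0^1(1-s)h(s)\,ds\Big)^{1/2}\Big(\int_0^{1-\xi}\frac{ds}{1-s}\Big)^{1/2}=\sqrt{\mathcal B(\theta)\ln(1/\xi)}.$$
∎

### C.3 Proof of Theorem 8

Let $\tau^*_e$ be the true probability that the endpoints of $e=\{u,v\}$ are connected. A cascade with $S=\{u\}$ reports $v$ with probability $r\tau_e^*$, however the losses within the cascade are correlated.

Draw $O(\ln(n/\delta)/(\gamma r\eta^2))$ cascades, with a sufficiently large constant. By Chernoff's bound, with probability at least $1-\delta/2$ each singleton occurs at least $3\ln(4n^2/\delta)/(r\eta^2)$ times. Conditionally on such seed sets, Bernstein's inequality and a union bound give $\|\hat\tau-\tau^*\|_\infty\le\eta$ with probability at least $1-\delta/2$. Condition on both events.

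Let $w_e=\min\{B,-\ln(1-p_e)\}$. Coupling the edges shows that $\Pi_w$ is within total variation distance $n^2e^{-B}=\eta$ of the true law of the partition. Hence $\|\hat\tau-\tau(w)\|_\infty\le2\eta$.

At $\theta$, the direction $G$ has mean $\tau(\theta)-\hat\tau$, which is within $2\eta$ of $\nabla\mathcal B(\theta)$ in every coordinate. Since $\mathcal B$ is convex and $\mathcal B(w)=0$,
$$\langle\mathbb EG,\theta-w\rangle\ge\mathcal B(\theta)-2n^2B\eta .$$
By Lemma 9, $\mathcal B(\bar\theta)\le3n^2B\eta$ with probability at least $1-\delta$.

Apply Lemma 7 with $\xi=\eta$, and note that $\ln(1/\eta)\le B$. The distance from $\Pi_{\bar\theta}$ to the true law of the partition is at most
$$n^2B\sqrt{3\eta}+n^2B\eta+\eta\le4n^2B\sqrt\eta\le\varepsilon .$$
For each $S$, the final set is a function of the partition, so the same bound holds for all seed sets simultaneously. The algorithm performs $O(\eta^{-2}\ln(2/\delta))$ iterations, each in time $O(n^2)$. ∎
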